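# Sharp Convergence Results for the Dwindling Filter Line Search Method with Finitely Many Negative Curvature Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Sun proved that their dwindling filter line search method satisfies $\liminf\|g_k\|=0$ when $f\in C^2(\mathbb R^n)$ has a compact level set and finitely many negative curvature steps are taken. To obtain a second-order critical point when the filter is used infinitely often, they assumed that the iterates converge. In the same setting, we prove that the iterates do converge, along a path of finite length, if $f$ is real analytic or semialgebraic and the negative curvature directions satisfy a standard accuracy condition. For general $C^2$ functions we prove $\sum_{k<K}\|g_k\|^2=o(K^{1-2^{-n}})$. With a Hölder continuous Hessian and the accuracy condition, the bound becomes $O(\log^nK)$. Over the admissible search directions, the first bound is sharp for every $n$ and the second for every $n\ge2$. The examples show that neither $C^\infty$ smoothness nor the Łojasiewicz gradient inequality excludes noncritical limit points.

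**Keywords:** filter method, line search, second-order critical point, convergence of iterates, Łojasiewicz inequality.

**MSC(2020):** 65K05, 90C30

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ has a continuous gradient $g$ and a continuous Hessian $H$. The Euclidean norm is written $\|\cdot\|$, and absolute values and inequalities of vectors are componentwise. We put $\lambda(x)=\max\{0,-\lambda_{\min}(H(x))\}$, so that $x$ is second-order critical when $g(x)=0$ and $\lambda(x)=0$. A subscript $k$ denotes evaluation at the iterate $x_k$.

Filters are due to Fletcher and Leyffer [7]. The multidimensional filter was introduced by Gould, Leyffer and Toint [8] and applied to (1.1) by Gould, Sainvitu and Toint [10]. Chen and Sun [2] adapted it to line searches. Their filter $\mathcal F$ is a list of earlier gradients, and a trial point $x^+$ with step-length $\alpha$ is *acceptable* if

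$$\forall g_l\in\mathcal F\quad\exists j:\qquad |g_j(x^+)|\le|g_{l,j}|-\gamma_g\phi(\alpha)\|g_l\|.\tag{1.2}$$

Here $\gamma_g>0$, and the dwindling function $\phi$ is continuous, increasing, and zero only at $0$. When $g(x^+)$ is added to $\mathcal F$, every entry with $|g_l|>|g(x^+)|$ is removed.

The algorithm of [2] combines (1.2) with the second-order line search of Gould, Lucidi, Roma and Toint [9]. It uses a gradient-related direction $s_k$, with constants $c_1,c_2>0$,

$$g_k^\top s_k\le-c_1\|g_k\|^2,\qquad\|s_k\|\le c_2\|g_k\|,\tag{1.3}$$

and a negative curvature direction $d_k$,

$$g_k^\top d_k\le0,\qquad d_k^\top H_kd_k\le0,\qquad d_k^\top H_kd_k\to0\ \Longrightarrow\ \lambda_k\to0.\tag{1.4}$$

Throughout, (1.4) is read in the customary way: $\{d_k\}$ is bounded, and the implication holds along subsequences.

The main result of [2] is its Theorem 4.4 (we use the numbering of the preprint). It treats a $C^2$ function with a compact level set, in the case of finitely many negative curvature steps and infinitely many filter steps. It states that $\liminf\|g_k\|=0$ and that, *if* $\{x_k\}$ converges, the limit is second-order critical. The guarantee of [10] likewise concerns at least one limit point. Fatemi and Mahdavi-Amiri [6] obtain criticality of all limit points, but for a modified filter trust-region algorithm.

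Convergence of the iterates on analytic functions is known for monotone descent methods [1], by the gradient inequality of Łojasiewicz [13] and Kurdyka [11]. It is also known for nonmonotone methods with finite memory; see Liu, Mordukhovich and Shen [12] and the references there. These results do not apply to the filter, because one filter step can undo the decrease of arbitrarily many iterations.

We leave the algorithm unchanged. For a compact level set and finitely many negative curvature steps, Theorem 4.8 gives the following. Condition A3, stated in Section 4, holds when $d_k$ captures a fixed fraction of the most negative curvature.

| Further hypotheses on $f\in C^2$ | Conclusion | Sharpness |
|---|---|---|
| none | $\sum_{k<K}\Vert g_k\Vert^2=o(K^{1-2^{-n}})$, and a second-order critical limit point exists | all $n$ (Theorem 5.2) |
| locally Hölder Hessian, A3 | $\sum_{k<K}\Vert g_k\Vert^2=O(\log^nK)$ | $n\ge2$, even for $C^\infty$ (Theorem 5.3) |
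| analytic or semialgebraic, A3 | $\sum_k\Vert g_k\Vert<\infty$, and $x_k$ converges to a second-order critical point | the gradient inequality alone is insufficient (Theorem 5.3) |

The last line rests on a trapping property: on an analytic function, a small gradient cannot become large again unless a negative curvature step is taken. With infinitely many such steps, and a condition on their trial lengths, the same property shows that all limit points are second-order critical (Theorem 4.7).

Section 2 studies the sequences that a filter can accept, and Section 3 states the algorithm. The convergence theorems are proved in Section 4. Section 5 contains the examples, and Section 6 concludes.

## 2 The dwindling multidimensional filter

### 2.1 Motivation

If no entry were ever removed, the compactness argument of [8] would show that bounded accepted gradients tend to zero, provided the step-lengths stay away from zero. Removal changes this.

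**Example 2.1.** *Let $n=2$, $\alpha=1$, $\gamma_g\phi(1)\le\frac12$ and $\delta_i=8^{-i}$. The gradients*

$$(1,2\delta_1),\ (\delta_1,\delta_1),\ (1,2\delta_2),\ (\delta_2,\delta_2),\ \dots$$

*are accepted one after another, because $(\delta_i,\delta_i)$ removes all earlier entries. Every second one has norm greater than $1$.*

We therefore need counting results that allow for removal.

### 2.2 Filter sequences

Fix $\gamma\in(0,1]$ and put $N=(1+2/\gamma^2)^n$.

**Definition 2.2.** *A finite sequence of nonzero vectors $a_1,\dots,a_I\in[0,1]^n$ is a filter sequence if, for all $l<t$, at least one of the following holds:*

$$a_{t,j}\le a_{l,j}-\gamma\|a_l\|_\infty\quad\text{for some }j,\tag{2.1}$$

$$a_m<a_l\quad\text{for some }m\text{ with }l<m<t.\tag{2.2}$$

Given $l<t$, take the largest $m\in[l,t)$ with $a_m\le a_l$. Then (2.2) fails for the pair $(m,t)$, so

$$a_{t,j}\le a_{l,j}-\gamma\|a_m\|_\infty\quad\text{for some }j.\tag{2.3}$$

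We shall use that a cube of side $s$ contains at most $(1+s/\delta)^n$ points with mutual $\|\cdot\|_\infty$-distances at least $\delta$.

**Lemma 2.3.** *In a filter sequence, at most $N$ indices $l$ satisfy $\|a_l\|_\infty\le\|a_t\|_\infty$ for all $t>l$.*

*Proof.* Let $l<t$ be two such indices. Then (2.2) is impossible, and (2.1) gives

$$\frac{a_{t,j}}{\|a_t\|_\infty}\le\frac{a_{t,j}}{\|a_l\|_\infty}\le\frac{a_{l,j}}{\|a_l\|_\infty}-\gamma .$$

So the normalized vectors are $\gamma$-separated in $[0,1]^n$. □

The *depth* of an index $t$ is the integer $D\ge0$ with $2^{-D-1}<\min_{l\le t}\|a_l\|_\infty\le2^{-D}$. We call $t$ a *pivot* if $\|a_t\|_\infty\le2^{-D}/\gamma$. In particular, $1$ is a pivot. A *gap* is a maximal set of consecutive indices that are not pivots.

**Lemma 2.4.** *(i) At most $N$ pivots have the same depth.*

*(ii) Each gap is covered by $n$ subsequences with the following property. Deleting coordinate $j$ from the $j$-th subsequence leaves a filter sequence in dimension $n-1$ and does not change the norms $\|\cdot\|_\infty$. For $n=1$ there are no gaps.*

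*Proof.* (i) The pivots of depth $D$ lie in a cube of side $2^{-D}/\gamma$. By (2.3) they are $\gamma2^{-D-1}$-separated.

(ii) If $t$ is not a pivot, the minimum defining its depth is attained at some $l<t$. Hence the depth has a constant value $D$ on a gap. By (2.3), each $t$ in the gap has a coordinate $j$ with

$$a_{t,j}\le2^{-D}<\gamma\|a_t\|_\infty .$$

This is impossible for $n=1$. Let the $j$-th subsequence consist of all $t$ in the gap with $a_{t,j}\le2^{-D}$. Deleting coordinate $j$ preserves the norms of its terms.

Let $l<t$ belong to this subsequence. If (2.1) holds with a coordinate $j'$, then $a_{l,j'}\ge\gamma\|a_l\|_\infty>2^{-D}$, so $j'\ne j$. If (2.2) holds, then $a_{m,j}<2^{-D}$, so $m$ belongs to the subsequence too. □

**Corollary 2.5.** *If $\|a_t\|_\infty\ge\delta$ for all $t$, then $I\le C(1+\log(1/\delta))^n$, where $C$ depends only on $n$ and $\gamma$.*

*Proof.* There are at most $P=N(1+\log_2(1/\delta))$ pivots, and each gap follows a pivot. So the maximal length $I_n$ in dimension $n$ satisfies $I_n\le P(1+nI_{n-1})$, with $I_0=0$. □

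## 3 The dwindling filter line search algorithm

Put $u_k=d_k/\|d_k\|$ and

$$\chi_k=-g_k^\top u_k-\tfrac12u_k^\top H_ku_k\ge0 .$$

A normalized zero vector is taken to be zero. The following is Algorithm 3.1 of [2] with stopping tolerance zero.

**Algorithm 3.1 (DFLS).**

**Step 0. Initialization.** Choose $x_0$, $F_0\ge f(x_0)$, $\mu\in(0,\frac12)$, $\beta\in(0,1)$, $\tau>0$, $\gamma_g$ and $\phi$. Set $\mathcal F=\emptyset$ and $k=0$.

**Step 1. Termination.** Stop if $x_k$ is second-order critical.

**Step 2. Directions.** Compute $s_k$ and $d_k$ satisfying (1.3) and (1.4).

**Step 3. Switching.** Go to Step 4 if

$$g_k^\top s_k/\|s_k\|\le-\tau\chi_k,\tag{3.1}$$

and to Step 5 otherwise.

**Step 4. Search along $s_k$.** Let $\alpha_k$ be the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which $x^+=x_k+\alpha s_k$ passes test (a) or, failing that, test (b).

(a) *Newton iteration:*
$$f(x^+)\le f_k+\mu\big(\alpha g_k^\top s_k+\tfrac12\alpha^2\min[0,s_k^\top H_ks_k]\big).\tag{3.2}$$

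(b) *Filter iteration:* $H_k$ is positive semidefinite, $f(x^+)<F_k$, and (1.2) holds. In this case add $g(x^+)$ to $\mathcal F$ and remove the entries that it dominates.

Set $x_{k+1}=x^+$ and $F_{k+1}=F_k$, increase $k$, and return to Step 1.

**Step 5. Search along $d_k$.** Choose $\eta_k>0$. Let $\alpha_k$ be the first $\alpha\in\{\eta_k,\eta_k\beta,\dots\}$ with

$$f(x_k+\alpha d_k)\le f_k+\mu\big(\alpha g_k^\top d_k+\tfrac12\alpha^2d_k^\top H_kd_k\big).\tag{3.3}$$

Set $x_{k+1}=x_k+\alpha_kd_k$, $F_{k+1}=f_{k+1}$ and $\mathcal F=\emptyset$, increase $k$, and return to Step 1.

**Remark 1.** If $g_k=0$ and $\lambda_k>0$, it is understood that $d_k^\top H_kd_k<0$, so that Step 5 is executed. Thus $g_k\ne0$ whenever Step 4 is executed.

**Remark 2.** The name "Newton iteration" follows [2], but $s_k$ may be any direction satisfying (1.3).

## 4 Convergence analysis

We suppose that the algorithm does not stop. The following two assumptions are always in force. For $F_0=f(x_0)$ they are those of [2].

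**A1** $f$ is twice continuously differentiable on $\mathbb R^n$.

**A2** The set $\Omega=\{x: f(x)\le F_0\}$ is compact.

The next three are used only where they are named.

**A3** There is $c_3>0$ such that $\lambda_k\le c_3(|u_k^\top H_ku_k|+\|g_k\|)$ for all $k$.

**A4** The restrictions of $f$ to balls are definable in a polynomially bounded o-minimal structure.

**A5** Along any subsequence of Step 5 iterations, $\eta_k\|d_k\|\to0$ if and only if $\chi_k\to0$.

Assumption A3 is weaker than the usual requirement that $u_k^\top H_ku_k\le-c\lambda_k$ for a fixed $c>0$; see [4, (2a)]. Assumption A4 holds for real analytic and for semialgebraic functions [5]. Assumption A5 holds, for example, when $\eta_k=\chi_k/\|d_k\|$. It is needed only in Theorem 4.7, and it need not hold for the rule, suggested in [2], of reusing the last step-length.

As in [2], $\mathcal K^N$, $\mathcal K^F$ and $\mathcal K^L$ are the sets of iterations that end in Step 4(a), Step 4(b) and Step 5. For $p\le q$, we call $[p,q]$ a *run* if none of $p,\dots,q-1$ is in $\mathcal K^L$. It is a *Newton run* if all of them are in $\mathcal K^N$. The letters $C$ and $c$ denote positive constants that may change between occurrences and never depend on iteration indices.

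By induction, $f_k\le F_k\le F_0$, so all iterates lie in $\Omega$. Let $G>0$ bound $\|g\|$ on $\Omega$. Fix a closed ball containing all points within $c_2G+1$ of $\Omega$. On this ball, let $L>0$ bound $\|H\|$ and let $\omega$ be the modulus of continuity of $H$. Put $B=1+c_2L$.

**Lemma 4.1.** *There are $\alpha_{\min}>0$, $\kappa\in(0,c_2]$ and a nondecreasing function $\omega_0$ with $\omega_0(0+)=0$ such that, for all $k\notin\mathcal K^L$, we have $\alpha_k\ge\alpha_{\min}$ and*

$$\|x_{k+1}-x_k\|\le c_2\|g_k\|,\quad\|g_{k+1}\|\le B\|g_k\|,\quad|f_{k+1}-f_k|\le c_2B\|g_k\|^2,\tag{4.1}$$

$$f_k-f_{k+1}\ge\kappa\|g_k\|^2\quad\text{if }k\in\mathcal K^N,\tag{4.2}$$

$$\lambda_k\le\omega_0(\|g_k\|).\tag{4.3}$$

*Under A3 one can take $\omega_0(t)=c_4t$, where $c_4=c_3(1+2/\tau)$.*

*Proof.* Taylor's theorem and (1.3) give (4.1). They also show that (3.2) holds for $\alpha\le\min\{1,c_1/(2Lc_2^2)\}$. So we may take $\alpha_{\min}=\min\{1,\beta c_1/(2Lc_2^2)\}$ and $\kappa=\mu c_1\alpha_{\min}$.

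By (3.1), $|u_k^\top H_ku_k|\le2\chi_k\le2\|g_k\|/\tau$, which proves the last statement. In general, let $\omega_0(t)$ be the supremum of $\lambda_k$ over the $k\notin\mathcal K^L$ with $\|g_k\|\le t$, or zero if there are none. Along a sequence of such indices with $g_k\to0$, we have $k\to\infty$ by Remark 1, and $d_k^\top H_kd_k\to0$. Hence $\omega_0(0+)=0$ by (1.4). □

Summing the changes of $f$ over a run and using (4.1) and (4.2), we get

$$\sum_{k=p}^{q-1}\|g_k\|^2\le C\Big(1+\sum_{k\in\mathcal K^F,\ p\le k<q}\|g_k\|^2\Big).\tag{4.4}$$

Let $\gamma=\min\{1,\gamma_g\phi(\alpha_{\min})\}$. During a run, an entry leaves the filter only when a later entry dominates it. So if $g_q\ne0$, the vectors $|g_{k+1}|/G$, for $k\in\mathcal K^F$ and $p\le k<q$, form a filter sequence.

The next lemma shows that essentially all growth of the gradient takes place in a bounded number of Newton runs.

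**Lemma 4.2.** *Let $[p,q]$ be a run with $g_q\neq0$. There are $J\le N$ and Newton runs $[p_i,q_i]$, $0\le i\le J$, such that*

$$p=p_0\le q_0<p_1\le\dots<p_J\le q_J=q,\qquad\|g_{p_{i+1}}\|\le\sqrt n\,B\|g_{q_i}\|.$$

*Proof.* Given $p_i$, let $q_i$ be the first filter iteration in $[p_i,q)$. If there is none, put $q_i=q$ and stop. Otherwise choose $p_{i+1}$ among the indices $k+1$, with $k\in\mathcal K^F$ and $q_i\le k<q$, so as to minimize $\|g_{k+1}\|_\infty$. Then

$$\|g_{p_{i+1}}\|_\infty\le\|g_{q_i+1}\|_\infty\le B\|g_{q_i}\|.$$

The terms of the filter sequence that correspond to $p_1,p_2,\dots$ have the property in Lemma 2.3. Hence $J\le N$. □

**Lemma 4.3.** *(i) For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\|g_q\|\le C_\varepsilon e^{\varepsilon(q-p)}\|g_p\|$ on every run.*

*(ii) If A3 holds and $H$ is locally Hölder continuous, there is $A>0$ such that $\|g_q\|\le C(1+q-p)^A\|g_p\|$ on every run.*

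*Proof.* By Lemma 4.2 it suffices to treat Newton runs with $m=q-p\ge1$. We claim that, for a large constant $C_1$,

$$C_1m\big[\omega_0(\|g_p\|)+\omega(C_1m\|g_p\|)\big]\le1\quad\Longrightarrow\quad\|g_q\|\le C_1m\|g_p\|.\tag{4.5}$$

Put $D_k=c_2\sum_{i=p}^{k-1}\|g_i\|\ge\|x_k-x_p\|$ and $R=2c_2^2m\|g_p\|/\kappa\ge c_2\|g_p\|$. We show by induction that $D_k\le R$ for $p\le k\le q$. If $D_{k-1}\le R$, then

$$D_k\le D_{k-1}+c_2(\|g_p\|+LD_{k-1})\le(B+1)R .$$

The Cauchy–Schwarz inequality, (4.2) and Taylor's theorem at $x_p$ give

$$\frac{\kappa D_k^2}{c_2^2m}\le f_p-f_k\le\|g_p\|D_k+\tfrac12\big[\lambda_p+\omega((B+1)R)\big]D_k^2 .$$

For large $C_1$, the premise of (4.5) makes the bracket at most $\kappa/(c_2^2m)$. Hence $D_k\le R$. Now $\|g_q\|\le\|g_p\|+LR$ proves (4.5).

(i) Choose $m_0$ with $C_1m_0\le e^{\varepsilon m_0}$. Choose $\delta>0$ such that the premise of (4.5) holds when $m=m_0$ and $\|g_p\|\le\delta$. If $e^{\varepsilon m}\|g_p\|\le\delta$, apply (4.5) to successive blocks of $m_0$ iterations and (4.1) to the remainder. This gives $\|g_q\|\le B^{m_0}e^{\varepsilon m}\|g_p\|$. Otherwise $\|g_q\|\le G\le(G/\delta)e^{\varepsilon m}\|g_p\|$.

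(ii) Here $\omega_0(t)=c_4t$ and $\omega(t)\le Ct^\nu$ for some $\nu\in(0,1]$. So the premise of (4.5) holds when $m^{1+1/\nu}\|g_p\|\le\delta$, for a small constant $\delta$. Otherwise $\|g_q\|\le(G/\delta)m^{1+1/\nu}\|g_p\|$. □

**Lemma 4.4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, on every run with $T=q-p\ge1$,*

$$\sum_{k=p}^{q-1}\|g_k\|^2\le C_\varepsilon+C\varepsilon^{2^{-n}}T^{1-2^{-n}},$$

*where $C$ does not depend on $\varepsilon$.*

*Proof.* Dropping the last iteration changes the sum by at most $G^2$, so we may assume $g_q\ne0$. Say that a set $E$ of filter iterations of a run has *rank $m$* if the vectors $|g_{k+1}|/G$, $k\in E$, form a filter sequence with unchanged norms $\|\cdot\|_\infty$ after some $n-m$ coordinates are deleted. A set of rank $0$ is empty. By (4.4), it suffices to prove, for $0\le m\le n$ and sets of rank $m$, that

$$\sum_{k\in E}\|g_k\|^2\le C_\varepsilon+C\varepsilon^{2^{-m}}T^{1-2^{-m}}.\tag{4.6}$$

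We use induction on $m$. The case $m=0$ is trivial. Let $m\ge1$ and $\sigma=1-2^{1-m}$. Let $k_1<\dots<k_P$ be the iterations of $E$ that give pivots, and put $k_{P+1}=q-1$. Define

$$T_i=k_{i+1}-k_i,\qquad W_i=\sum_{k\in E,\ k_i<k\le k_{i+1}}\|g_k\|^2 .$$

Then $\sum T_i\le T$, and the sum in (4.6) is at most $G^2+\sum W_i$. By Lemma 2.4(i), the $i$-th pivot has depth at least $i/N-1$. Hence $\|g_{k_i+1}\|\le Ce^{-2bi}$ with $b=(\ln2)/(2N)$.

If $\varepsilon T_i\le bi$, Lemma 4.3(i) gives $W_i\le C_\varepsilon\,i\,e^{-2bi}$. These terms have a sum bounded in terms of $\varepsilon$.

Suppose that there are $Q$ other indices $i$. Then $T\ge bQ^2/(2\varepsilon)$. For each of them, Lemma 2.4(ii) and the induction hypothesis with $\varepsilon=1$ give $W_i\le CT_i^\sigma$. By concavity, these terms contribute at most

$$CQ^{1-\sigma}T^\sigma\le C\varepsilon^{(1-\sigma)/2}T^{(1+\sigma)/2}.$$

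Since $(1-\sigma)/2=2^{-m}$, this proves (4.6). □

We now turn to A4. Let $Z=\{z\in\Omega:g(z)=0\}$, which is nonempty and compact. We use the following facts. For (F1)–(F4) see [5], and for (F5) see [11, 13]. Sets and functions described by first-order formulas in definable data, including derivatives, are definable.

**(F1)** A definable function on $(0,t_0)$ is $C^2$ and monotone on some interval $(0,t_1)$.

**(F2)** If $X$ is definable and $z\in\overline X\setminus X$, there is a definable curve $y:(0,t_0)\to X$ with $\|y(t)-z\|=t$.

**(F3)** The discontinuity points of a definable function on a definable set $Y$ form a set that is empty or has dimension less than $\dim Y$.

**(F4)** If $\varphi,\psi$ are continuous definable functions on a compact set and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\sigma$ for some $\sigma>0$.

**(F5)** The set $f(Z)$ is finite. There are $\theta\in[\frac12,1)$ and $\rho_0>0$ such that $|f(x)-f(z)|^\theta\le C\|g(x)\|$ whenever $z\in Z$, $x\in\Omega$ and $\|x-z\|\le\rho_0$.

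Put $\Phi(t)=\operatorname{sign}(t)|t|^{1-\theta}$. Let $k\in\mathcal K^N$, with $x_k$ and $x_{k+1}$ within $\rho_0$ of $z\in Z$. By (F5) and (4.1), $\Phi'\ge c/\|g_k\|$ between $f_{k+1}-f(z)$ and $f_k-f(z)$. So (4.2) gives the classical length estimate (compare [1]), on both sides of the critical level:

$$c_2\|g_k\|\le C_2\big[\Phi(f_k-f(z))-\Phi(f_{k+1}-f(z))\big].\tag{4.7}$$

This estimate allows the iterates to pass below a saddle point and leave it. What prevents this is the switching condition. Under A3, every $x_k$ with $k\notin\mathcal K^L$ lies in the definable set

$$S=\{x\in\Omega:\lambda(x)\le c_4\|g(x)\|\}.$$

**Lemma 4.5.** *Assume A4. For every $z\in Z$ and $M>0$ there is $\rho>0$ such that*

$$M\,(f(z)-f(x))\le\|g(x)\|\,\|x-z\|\qquad\text{for all }x\in S\text{ with }\|x-z\|<\rho.\tag{4.8}$$

*Proof.* Suppose not. By (F2) there is a definable curve $y(t)\in S$ with $\|y(t)-z\|=t$ such that $V(t)=f(z)-f(y(t))$ satisfies

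$$\|g(y(t))\|<MV(t)/t .$$

By (F1), for small $t$ the curve is $C^2$ and the components of $y'$ are monotone. Their limits at $0$ are finite, because $\|y(t)-z\|=t$. Hence $y'$ is bounded, and $w=c_4\|y'\|^2+\|y''\|$ is integrable near $0$.

We have $V'=-g(y)^\top y'\to0$ as $t\to0$. So the positive function $V(t)/t$ tends to $0$, and by (F1) it is increasing near $0$. Since $y(t)\in S$,

$$V''=-y'^\top H(y)y'-g(y)^\top y''\le\|g(y)\|\,w\le Mw\,V/t .$$

Integrating, we get for small $t$

$$V'(t)\le M\,\frac{V(t)}t\int_0^tw<\frac{V(t)}t .$$

This says that $(V/t)'<0$, a contradiction. □

**Lemma 4.6 (Trapping).** *Assume A3 and A4. There is $\sigma>0$ such that $\|g_q\|\le C\|g_p\|^\sigma$ on every run.*

*Proof.* The gradients are bounded, so Lemma 4.2 reduces the claim to Newton runs, at the price of a smaller exponent. Let $[p,q]$ be a Newton run with $p<q$, and put $D=c_2\sum_{k=p}^{q-1}\|g_k\|$. Set

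$$m=\frac1{1-\theta}\ge2,\qquad M=\frac{c_2(m+1)B^m}\kappa,\qquad\sigma_0=\frac2{m(m+1)} .$$

For $z\in Z$, let $\rho(z)$ be the largest $\rho\le\rho_0/B$ for which (4.8) holds. This is a positive definable function, but it need not be bounded away from zero.

*Part 1: one critical point.* We show that there is $C_3\ge1$, independent of $z\in Z$, such that

$$\|x_p-z\|\le\delta\le1\ \text{ and }\ C_3\delta^{\sigma_0}<\rho(z)\quad\Longrightarrow\quad D\le C_3\delta^{\sigma_0}.\tag{4.9}$$

Put $\ell_k=\delta+c_2\sum_{i=p}^{k-1}\|g_i\|$ and $v_k=f(z)-f_k$. Then

$$\|x_k-z\|\le\ell_k,\qquad\|g_k\|\le L\ell_k,\qquad\ell_{k+1}\le B\ell_k .$$

Let $r$ be the first index in $[p,q]$ with $\ell_r\ge\rho(z)$, or $r=q$ if there is none. Since $\ell_p<\rho(z)$, we have $\ell_r\le\rho_0$. It suffices to prove $\ell_r\le C_3\delta^{\sigma_0}$, because this forces $r=q$.

Summing (4.7) and using $|v_p|\le L\delta^2/2$ gives

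$$\ell_k\le\delta_1+C_2\Phi(v_k)\quad(p\le k\le r),\qquad\text{where }\delta_1=C\delta^{2/m}\ge\delta .$$

If $\ell_r<2\delta_1$, we are done. Otherwise let $i$ be the first index with $\ell_i\ge2\delta_1$. Then

$$\ell_i\le2B\delta_1,\qquad v_i\ge(\delta_1/C_2)^m .$$

For $i\le k<r$ we have $v_k>0$, and (4.8) gives $\|g_k\|\ge Mv_k/\ell_k$. Hence

$$v_{k+1}\ge v_k+\kappa\|g_k\|^2\ge v_k\Big[1+(m+1)B^m\Big(\frac{\ell_{k+1}}{\ell_k}-1\Big)\Big]\ge v_k\Big(\frac{\ell_{k+1}}{\ell_k}\Big)^{m+1}.$$

The last step is the mean value theorem on $[1,B]$. Since $f$ is bounded on $\Omega$,

$$\ell_r^{m+1}\le v_r\,\ell_i^{m+1}/v_i\le C\delta_1 .$$

This proves (4.9).

*Part 2: uniformity.* We claim that each nonempty compact definable set $Y\subseteq Z$ has constants $C,\sigma,\delta_0>0$ such that

$$\operatorname{dist}(x_p,Y)\le\delta\le\delta_0\quad\Longrightarrow\quad D\le C\delta^\sigma.\tag{4.10}$$

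We use induction on $\dim Y$. Let $\Gamma$ be the closure of the graph of $\rho|_Y$, and let $Y'=\{z:(z,0)\in\Gamma\}$. This set is compact and definable. Since $\rho>0$, the function $\rho|_Y$ is discontinuous at every point of $Y'$.

If $Y'$ is empty, which is the case when $\dim Y=0$, then $\inf_Y\rho>0$ and (4.9) gives (4.10).

Otherwise $\dim Y'<\dim Y$ by (F3). Applying (F4) on $\Gamma$ gives $\operatorname{dist}(z,Y')\le C\rho(z)^{\sigma_1}$ for $z\in Y$, with some $\sigma_1>0$. Take $z\in Y$ nearest to $x_p$. If $C_3\delta^{\sigma_0}<\rho(z)$, use (4.9). If not, then

$$\operatorname{dist}(x_p,Y')\le\delta+C\delta^{\sigma_0\sigma_1},$$

and the induction hypothesis applies when $\delta$ is small. This proves (4.10).

*Part 3: conclusion.* By (F4), $\operatorname{dist}(x,Z)\le C\|g(x)\|^{\sigma_2}$ on $\Omega$, for some $\sigma_2>0$. We also have $\|g_q\|\le\|g_p\|+LD$. So (4.10) with $Y=Z$ proves the lemma when $\|g_p\|$ is below a fixed threshold. Above the threshold, use $\|g_q\|\le G$. □

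We can now prove the convergence theorems, beginning with the case of infinitely many negative curvature steps.

**Theorem 4.7.** *Suppose that A1, A2 and A5 hold, that the directions satisfy (1.3) and (1.4), and that $|\mathcal K^L|=\infty$.*

*(i) We have $K^{-1}\sum_{k<K}(\|g_k\|^2+\lambda_k)\to0$.*

*(ii) If A3 and A4 also hold, then $\|g_k\|+\lambda_k\to0$. Thus every limit point is second-order critical.*

*Proof.* We first treat $k\in\mathcal K^L$, by an argument of the kind used in [9]. Put $t_k=\alpha_k\|d_k\|$. By (3.3),

$$F_k-F_{k+1}\ge f_k-f_{k+1}\ge\mu\min\{t_k,t_k^2\}\chi_k .$$

The left side tends to zero, since $\{F_k\}$ is nonincreasing and bounded. A trial step of length $t\le1$ satisfies (3.3) as soon as $\omega(t)\le2(1-\mu)\chi_k$. So if $\chi_k$ stayed away from zero along a subsequence, then by A5 so would $t_k$, which is impossible. Hence $\chi_k\to0$ along $\mathcal K^L$, and then $t_k\to0$ by A5.

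Since (3.1) fails, $c_1\|g_k\|\le c_2\tau\chi_k$. Together with (1.4), this shows that $g_k$, $\lambda_k$ and $g_{k+1}$ tend to zero along $\mathcal K^L$.

The other iterations form runs whose initial gradients $g_p$ tend to zero. Lemma 4.6 and (4.3) now give (ii). For (i), Lemma 4.4 and (4.1) show that the mean of $\|g_k\|^2$ over the first $T$ iterations of such a run is at most

$$\min\{CT^{-2^{-n}},\,B^{2T}\|g_p\|^2\}.$$

This tends to zero with $\|g_p\|$, uniformly in $T$. So the means of $\|g_k\|^2$ tend to zero. The same follows for the bounded sequence $\lambda_k$ from (4.3). □

The remaining case is our main result. It covers the situations of Theorems 4.3 and 4.4 of [2].

**Theorem 4.8.** *Suppose that A1 and A2 hold, that the directions satisfy (1.3) and (1.4), and that $|\mathcal K^L|<\infty$.*

*(i) We have*

$$\sum_{k<K}\|g_k\|^2=o\big(K^{1-2^{-n}}\big).$$

*Moreover, $\|g_k\|+\lambda_k\to0$ along a set of indices of density one. In particular, there is a second-order critical limit point.*

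*(ii) If A3 holds and $H$ is locally Hölder continuous, then*

$$\sum_{k<K}\|g_k\|^2=O(\log^nK).$$

*(iii) If A3 and A4 hold, then*

$$\sum_{k=0}^\infty\|g_k\|<\infty,\qquad\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$

*and $\{x_k\}$ converges to a second-order critical point.*

*Proof.* Choose $k_0$ such that $[k_0,K]$ is a run for every $K\ge k_0$.

(i) The estimate follows from Lemma 4.4, since $\varepsilon$ is arbitrary. Put $a=2^{-n-2}$. The number of indices $1\le k<K$ with $\|g_k\|>k^{-a}$ is at most $K^{2a}\sum_{k<K}\|g_k\|^2=o(K)$. Along the other indices $g_k\to0$, and $\lambda_k\to0$ by (4.3).

(ii) Take $A$ from Lemma 4.3(ii). Let $p$ be the first index in $[k_0,K]$ with $\|g_p\|<K^{-A-1}$, or $p=K$ if there is none. By Corollary 2.5, the interval $[k_0,p-2]$ contains $O(\log^nK)$ filter iterations. So $\sum_{k<p}\|g_k\|^2=O(\log^nK)$ by (4.4). For $p\le k<K$, Lemma 4.3(ii) gives $\|g_k\|\le C/K$.

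(iii) Part (i) and Lemma 4.6 give $g_k\to0$. Let $k_1<k_2<\cdots$ be the filter iterations from $k_0$ on. Corollary 2.5 gives

$$\min_{i\le I}\|g_{k_i+1}\|\le C\exp(-cI^{1/n}).$$

By Lemma 4.6, $\|g_{k_{I+1}}\|$ satisfies a bound of the same form. Therefore

$$\sum_{k\in\mathcal K^F}\|g_k\|^{2(1-\theta)}<\infty.\tag{4.11}$$

We have $\operatorname{dist}(x_k,Z)\to0$ and $f_{k+1}-f_k\to0$, and $f(Z)$ is finite. Hence $f_k$ converges to some $f^*\in f(Z)$. For large $k$, a point $z\in Z$ nearest to $x_k$ has $f(z)=f^*$ and lies within $\rho_0$ of $x_k$ and $x_{k+1}$.

Put $\Phi_k=\Phi(f_k-f^*)$. For large $k\in\mathcal K^N$, (4.7) gives $\|g_k\|\le C(\Phi_k-\Phi_{k+1})$. For $k\in\mathcal K^F$, (4.1) and the inequality $|\Phi(s)-\Phi(t)|\le2|s-t|^{1-\theta}$ give

$$\|g_k\|+|\Phi_k-\Phi_{k+1}|\le C\|g_k\|^{2(1-\theta)} .$$

Summing and using (4.11), we obtain $\sum\|g_k\|<\infty$. By (4.1) the path has finite length, so $\{x_k\}$ converges. The limit is second-order critical by (4.3). □

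**Remark 3.** The bound $O(K^{1-2^{-n}})$ uses neither the boundedness of $d_k$ nor the implication in (1.4). It suffices to run the proof of Lemma 4.4 with $\varepsilon=\ln B$ throughout, using (4.1) in place of Lemma 4.3.

## 5 Examples

In this section $\mu$, $\beta$ and $\tau$ are arbitrary, $F_0=f(x_0)$, and

$$\gamma_*:=\gamma_g\phi(1)<1/\sqrt n,$$

which is the usual range for the envelope. The examples use the freedom in (1.3). They make no claim about a particular inner solver.

We first extend Example 2.1. A *schedule* is an infinite set of integer tuples $l=(l_1,\dots,l_n)$, with $1\le l_1\le\dots\le l_n$, that is closed under the maps

$$l\mapsto(l_m,\dots,l_m,l_{m+1},\dots,l_n),\qquad1\le m\le n.$$

Write $l'\prec l$ if $l'_m<l_m$ at the last position $m$ where the tuples differ. Choose numbers $\zeta(l)\in(1,2]$ that decrease strictly in this order. For $0<2\xi\le1-\gamma_*\sqrt n$, put

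$$a(l)=\big(\xi^{l_1},\ \zeta(l)\xi^{l_2},\ \dots,\ \zeta(l)\xi^{l_n}\big).$$

**Lemma 5.1.** *If the vectors $a(l)$ are offered in this order to an empty filter, with $\alpha=1$, then each is acceptable. The same holds if the first one is omitted.*

*Proof.* Suppose that the vectors preceding $a(l)$ have been added. Let $l'\prec l$, let $m$ be the last position where they differ, and put $l''=(l'_m,\dots,l'_m,l'_{m+1},\dots,l'_n)$. Then $l'\preceq l''\prec l$.

If $l'\ne l''$, then $l'_1<l''_1$ and $a(l'')<a(l')$. So $a(l')$ is no longer in the filter.

If $l'=l''$, then $l'_1=\dots=l'_m<l'_j$ for all $j>m$. So $a_m(l')$ is a largest coordinate of $a(l')$, and

$$a_m(l)\le2\xi\,a_m(l')\le a_m(l')-\gamma_*\|a(l')\|.\qquad□$$

In the next two theorems, $H_k$ is positive semidefinite at every iterate and we take $d_k=0$. Then (1.4), A3 and (3.1) hold, and $\mathcal K^L=\emptyset$. All step-lengths equal $1$.

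**Theorem 5.2.** *Let $n\ge1$ and let $\varepsilon_K>0$ tend to zero. There are a function and directions satisfying A1–A3, (1.3) and (1.4), with $\mathcal K^L=\emptyset$, such that*

$$\sum_{k<K}\|g_k\|^2\ge\varepsilon_KK^{1-2^{-n}}\quad\text{for all large }K.$$

*Proof.* *The function.* Choose a nondecreasing sequence of positive integers $m_i\to\infty$ with $m_i\le\sqrt i$ and $m_i\varepsilon_i\to0$. Take $\xi$ as above with $2n\xi^2<1$. Put $j(0)=0$, $j(i)=m_1+\dots+m_i$, and

$$h_0=1,\qquad h_j=\xi^{1/m_i}h_{j-1}\quad\text{for }j(i-1)<j\le j(i),\qquad y_j=\sum_{t>j}h_t .$$

Then $h_{j(i)}=\xi^i$, $y_j\downarrow0$ and $y_{j-1}=y_j+h_j$. On $[y_j,y_{j-1}]$, let $h$ be the cubic with end values $h_j,h_{j-1}$ and zero end slopes. Then

$$0\le h'\le\tfrac32(\xi^{-1/m_i}-1),\tag{5.1}$$

and the upper bound is attained at the midpoint. So $h$ extends to a $C^1$ function on $[0,y_0]$ with $h(0)=h'(0)=0$. Define

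$$\psi(t)=\begin{cases}t^4,&t\le0,\\ -\int_0^th,&0\le t\le y_0,\\ \psi(y_0)-(t-y_0)+\frac12(t-y_0)^3,&t\ge y_0.\end{cases}$$

The function $f(t,x')=\psi(t)+\frac12\|x'\|^2$, with $x'\in\mathbb R^{n-1}$, is $C^2$ and coercive.

*The iterates.* For a tuple $l$, put $z(l)=(y_{j(l_1)},a_2(l),\dots,a_n(l))$. Then $|g(z(l))|=a(l)$ and $f(z(l))<1$. Start at $x_0=-e_1$, so that $F_0=1$, and step to the first $z(l)$. This is a descent direction, and the step passes (3.2) or is accepted by the empty filter. From each $z(l)$, perform the following cycle.

1. While the first coordinate is $y_j$ with $j\ge1$, take $s=h_je_1$. Here $h_j^2\le\|g\|^2\le4nh_j^2$, and $f$ decreases by at least $h_j^2=-g^\top s$.
2. When the first coordinate is $y_0$, take $s=-g$. This leads to $\bar x=(y_0+1)e_1$ and decreases $f$ by $\frac12\|g\|^2$.
3. From $\bar x$, where $g=\frac12e_1$, step to the next point $z(l)$. These steps are bounded and satisfy $g^\top s\le-\frac12$.

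Thus (1.3) holds with fixed constants. We have $\psi''\ge0$ at every iterate. The steps in 1 and 2 pass (3.2). The step in 3 increases $f$, and it passes the filter test by Lemma 5.1. The cycle takes $j(l_1)+2\le3l_1m_{l_1}$ iterations.

*The count.* Let the schedule consist of the tuples such that, for some $m$,

$$l_1=\dots=l_m,\qquad l_i^2\le l_{i+1}\quad(m\le i<n).$$

Consider those with $l_n\le R$. For fixed $m$ they satisfy $l_i\le R^{2^{i-n}}$ for $i\ge m$. So the sum of their first entries is at most

$$R^{2^{m-n}}\prod_{i=m}^nR^{2^{i-n}}=R^2 .$$

Hence all their cycles end within $1+3nm_RR^2$ iterations.

To count these tuples, put $b_n=\frac12$ and $b_i=\frac12\sqrt{b_{i+1}}$. Every integer tuple with $b_i\le l_i/R^{2^{i-n}}\le2b_i$ for all $i$ is one of them. So their number is at least $cR^{2-2^{1-n}}$ for large $R$.

Each cycle contributes at least $\|g(\bar x)\|^2=\frac14$. Taking $R=\lfloor(K/(4nm_K))^{1/2}\rfloor$ gives $\sum_{k<K}\|g_k\|^2\ge c(K/m_K)^{1-2^{-n}}$. Since $m_K\varepsilon_K\to0$, the theorem follows. □

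The next function is a variant of the spiral examples that go back to Curry [3]; see also [1]. Here the iterates move outwards along a side of the spiral valley on which the Hessian is positive definite.

**Theorem 5.3.** *Let $n\ge2$. There are a function and directions satisfying A1–A3, (1.3) and (1.4), with $\mathcal K^L=\emptyset$, such that $\limsup\|g_k\|>0$ and*

$$\sum_{k<K}\|g_k\|^2\ge c\log^nK\quad\text{for all large }K.$$

*The function can be taken to be $C^\infty$. Alternatively, it can have any prescribed finite order of smoothness and satisfy the Łojasiewicz gradient inequality near every point.*

*Proof.* *The function.* Use polar coordinates $(r,\vartheta)$ for the first two variables. Let

$$b(r)=1/r-r\qquad\text{or}\qquad b(r)=-P_0\ln r,$$

where $P_0$ is a large integer. Put $w=\vartheta-b$ and

$$\psi=e^{-b}(\sin w-\cos w)+e^{-2b},\qquad\psi(0)=0,\qquad f=\psi+\tfrac12\|x'\|^2,\quad x'\in\mathbb R^{n-2}.$$

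The function $f$ is coercive. It is $C^\infty$ in the first case and $C^{P_0-1}$ in the second.

Put $P=-rb'$ and $E=e^{-b}/r$. In both cases $P\ge2$, $0\le r^2b''\le2P$, and $P^2E/r\to0$ as $r\to0$. Also $d\ln E/db=-1+1/P\in[-1,-\frac12]$. In the polar frame, the first term of $\psi$ has gradient

$$E\,(2P\sin w,\ \cos w+\sin w)\tag{5.2}$$

and Hessian

$$\frac Er\begin{pmatrix}2P^2(\sin w+\cos w)-2r^2b''\sin w&(2P-1)\cos w-\sin w\\(2P-1)\cos w-\sin w&\cos w+(2P-1)\sin w\end{pmatrix}.\tag{5.3}$$

The term $e^{-2b}$ changes the entries in parentheses by $O(P^2e^{-b})$, which tends to zero with $r$.

In the second case, (5.2) gives $\|\nabla\psi\|\ge cr^{P_0-1}$ near $0$. So $|f|^{1-1/P_0}\le C\|g\|$ near the origin. At every other critical point $f$ is analytic. Hence the gradient inequality holds near every point.

We work in the disc $b\ge b_0-1$. By taking first $P_0$ and then $b_0$ large, we make $r$, $1/P$ and $P^2E/r$ uniformly as small as we wish there. The sign $\approx$ means equality up to an error that becomes uniformly small with this choice.

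For $1\le A\le A_0:=e^{14}$, let $\Gamma(b,A)$ be the point with radius $r(b)$ and angle $b+\arcsin(A/P)$. We have $dr/db=-r/P$ and $|d(1/P)/db|\le P^{-2}$. So at these points, with $\Lambda=\operatorname{diag}(1/P,1)$,

$$\frac{\nabla\psi}E\approx(2A,1),\qquad\frac rE\,\Lambda\,\nabla^2\psi\,\Lambda\approx\begin{pmatrix}2&2\\2&1+2A\end{pmatrix},\qquad\frac1r\frac{\partial\Gamma}{\partial b}\approx(0,1).\tag{5.4}$$

In particular, $\nabla^2\psi$ is positive definite there. Also $e^b\psi\approx-1$.

*Prescribing the gradient.* We show that every small $y\in\mathbb R^2\setminus\{0\}$ equals $\nabla\psi(\Gamma(b,A))$ for some $(b,A)$. By (5.4), $A\le\|\nabla\psi\|/E\le3A$, and the polar angle of $\nabla\psi$ has a continuous determination within $1$ of $b$. Choose $b_1$, congruent modulo $2\pi$ to the polar angle of $y$, such that

$$e^{-12}\le E(b_1)/\|y\|\le e^{-5}.$$

Consider the rectangle $|b-b_1|\le1$, $1\le A\le A_0$. The angle of $\nabla\psi$ minus $b_1$ has opposite signs on the sides $b=b_1\pm1$. The function $\|\nabla\psi\|-\|y\|$ is negative for $A=1$ and positive for $A=A_0$. By the Poincaré–Miranda theorem, the two functions have a common zero. At this zero $b\le C\ln(1/\|y\|)$, and $b\to\infty$ as $y\to0$.

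So for small $\xi$ there are points $z(l)=(\Gamma(b,A),a_3(l),\dots,a_n(l))$ with $g(z(l))=a(l)$ and $b_0<b\le Cl_1$. They tend to the origin as $\xi\to0$, uniformly in $l$.

*The iterates.* Start in the disc at a point with $w=\pi/2$ and $x'=0$. There $F_0=f(x_0)>0$, the radial derivative is positive, and $H$ is positive definite by (5.3). For small $\xi$, the step to the first $z(l)$ is a descent direction, and $f(z(l))<F_0$ for all $l$. The step passes (3.2) or is accepted by the empty filter.

From $z(l)$, replace $b$ by $b-E/r$ as long as $b>b_0$, keeping $A$ and $x'$ fixed. Since $E/r$ is small, (5.4) gives $s/E\approx(0,-1)$ and $g^\top s/E^2\approx-1$. We have $E\le\|g\|\le CE$, because the entries of $x'$ are at most $2a_1(l)$ and $E$ increases along these steps. So (1.3) holds. The Hessian of $\psi$ is $O(P^2E/r)$ and hence small on the disc. So (3.2) holds with $\alpha=1$.

When $b$ reaches $(b_0-1,b_0]$, step to the next point $z(l)$. On the compact set of points $\Gamma(b,A)$ with $b_0-1\le b\le b_0$, we have $\psi\le-c$ and $\partial\psi/\partial r\ge c$, with $c$ independent of $\xi$. For small $\xi$, this step therefore satisfies (1.3) with fixed constants and increases $f$. It passes the filter test by Lemma 5.1.

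*The count.* Each Newton iteration of a cycle lowers $b$ by $E/r\ge e^{-b}$. So the cycle that starts at $z(l)$ takes at most $e^{Cl_1}$ iterations. Use the schedule of all nondecreasing tuples. The number of those with $l_n\le R$ lies between $R^n/n!$ and $R^n$, so their cycles end within $e^{CR}$ iterations. Each cycle contains an iterate with $\|g\|\ge E(b_0)$. Taking $R=\lfloor(\ln K)/C\rfloor$ completes the proof. □

Finally, A4 cannot be dropped from Theorem 4.7(ii). The following example also shows that Theorem 4.2 in the preprint of [2], which assumes only $C^2$ smoothness, cannot be read as a statement about all limit points.

**Example 5.4.** Take $f$ from Theorem 5.2 with $n=2$. For large $i$, put $j=j(i)$, let $\bar y_i$ be the midpoint of $[y_j,y_{j-1}]$, and let $z_i=(\bar y_i,\xi^{i/4})$. Start at $-e_1$ and step to $z_i$ for some large $i$.

By (5.1), $\lambda(z_i)\to0$ and $\lambda(z_i)\ge c/i$, whereas $\|g(z_i)\|=O(\xi^{i/4})$. So (3.1) fails at $z_i$ for $s=-g$ and $d=e_1$. The trial length $\eta=h_j/2\le h(\bar y_i)$ decreases $f$ by at least $\eta h(\bar y_i)$, so it satisfies (3.3). The filter is emptied, and the new ceiling is $F=\frac12\xi^{i/2}+O(\xi^i)$.

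Steps with $s=-g$ and $d=0$ now pass (3.2) and lead to $\bar x$. The step from $\bar x$ to $z_{i+1}$ is accepted by the empty filter, because $f(z_{i+1})\le\frac12\xi^{(i+1)/2}<F$. Thus A1–A3 and A5 hold and $|\mathcal K^L|=\infty$, but the noncritical point $\bar x$ is visited infinitely often.

## 6 Conclusions

We have determined how the behavior of the dwindling filter method depends on the regularity of $f$, for a compact level set and finitely many negative curvature steps. For $C^2$ functions, the worst-case growth of $\sum_{k<K}\|g_k\|^2$ is $o(K^{1-2^{-n}})$, and no smaller bound holds. Under A3 and for $n\ge2$, it is of order $\log^nK$ for every smoothness class from Hölder Hessians to $C^\infty$. Under A3, on analytic and on $C^2$ semialgebraic functions, the iterates converge to a second-order critical point, so the convergence hypothesis of [2] becomes a conclusion.

With infinitely many negative curvature steps, we have shown under A1–A5 that all limit points are second-order critical. We do not claim convergence of the iterates in that case.
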